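# Panels of Tests, Imperfect Standards, and When Dilations Add Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diagnostic test evaluated against an imperfect standard can be a dilation: the data do not rule out that it is independent of health. I ask whether several dilations, each evaluated in its own study, can be informative together whatever their unobserved correlation. With a binary standard they cannot, but a third result such as "inconclusive" can be enough. For a binary health condition and every informative standard with finitely many results, I determine the largest number of tests that can be informative together while every proper subset is a dilation. If the standard has $m$ results, all possible in both health states, this number is $\binom{m-1}{2}+1$, and binary tests attain it. With $n$ health states it is at most $\binom{n+m-1}{n}-n(m-1)$, with equality for every strictly ordered standard with full support. I also find the exact Youden index that a collection of dilations can guarantee. It can equal that of the standard itself.

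## 1 Introduction

A new diagnostic test is usually judged by its agreement with an established test, the *standard*. When the standard makes errors, agreement does not determine how the new test relates to health. Ziegler (2020) shows that even a test meeting regulatory thresholds can then be a *dilation*, a notion due to Seidenfeld and Wasserman (1993). After either result, the set of possible infection probabilities still contains the prior.

Often many new tests are evaluated against the same standard, each in a separate study. Suppose every one of them is a dilation. Can anything be learned by administering them all? Of course, *some* correlation structure may make them jointly informative. But the correlation is not observed, so the question is whether the data can force them to be informative under *every* correlation structure.

Table 1 shows that they can. It starts from Ziegler's hypothetical Antigen test, whose standard is a PCR test with sensitivity $0.6$ and no false positives. The only change is that half of the non-positive PCR results are recorded as inconclusive, independently of health. If "inconclusive" is counted as negative, each new test has exactly Ziegler's data.

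**Table 1: Two dilations (percent of all patients)**

| | PCR negative | PCR inconclusive | PCR positive | Sum |
|---|---|---|---|---|
| All patients | 20.35 | 20.35 | 59.3 | 100 |
| Healthy (rounded) | 0.583 | 0.583 | 0 | 1.167 |
| Test 1 positive | 1.2 | 0 | 47.8 | 49 |
| Test 2 positive | 0 | 1.2 | 47.8 | 49 |

A test is independent of health if it is positive for $49\%$ of the healthy, that is, for $0.572\%$ of all patients. For test 1 these patients fit into the first column, and for test 2 into the second. So each test is a dilation. However, two positive results can only occur in the third column, where everybody is infected. They occur with probability at least $2\times47.8\%-59.3\%=36.3\%$. Together, the two dilations prove infection for more than a third of all patients.

The main results determine how many tests such an effect can involve. For a binary health condition and a standard with $m$ results:

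$$\boxed{\text{A panel of tests is a dilation}\iff\text{every subpanel of at most }\tbinom{m-1}{2}+1\text{ tests is a dilation.}}$$

This number cannot be lowered for *any* informative standard with full support, even if all new tests are binary. Proposition 2 gives the exact number when some results are impossible in one health state. Propositions 1 and 4 give the sharp bound for any number of health states. Proposition 3 determines how much information dilations can supply.

Obradović (2024) and Obradović and Ziegler (2026) give sharp identification results, a characterization of dilation, and statistical tests, for a single binary test and a binary standard. De Oliveira, Ishii and Lin (2026) study several sources with unknown correlation. They show that the best single source suffices with two states and two actions, and in general they bound the number of sources needed by counting certain extremal beliefs. Proposition 1 is a count of a similar kind. Their sources, however, are known experiments about the state, so uninformative sources stay uninformative together in the worst case.

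The closest mathematical results concern privacy. Strack and Yang (2024) represent signals that are independent of a protected variable by couplings, and Lemma 1 adapts their representation. He, Sandomirskiy and Tamuz (2021, Theorem 2) show that among such signals about a binary variable, one is most informative. This also yields Corollary 1 below. They give a three-valued example with no most informative signal, and that failure is the reason dilations can add up. To my knowledge, the exact panel sizes and the formula for their informativeness are new.

## 2 Main Analysis

The health state $x$ takes $n\ge2$ values with probabilities $\pi_x>0$. The standard has result $y\in\{1,\dots,m\}$. Write $\mu_x$ for the distribution of $y$ given $x$, and $S_x$ for its support. When health is binary, the states are $x=0$ (healthy) and $x=1$ (infected), with $p:=\pi_1$ and $q:=\pi_0$. A *panel* is a finite list $z=(z_1,\dots,z_k)$ of new tests, each with finitely many results. I abstract from sampling error and selection.

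**Assumption 1 (Known standard).** $P(x,y)$ is known, every result $y$ has positive probability, and $y$ is not independent of $x$.

**Assumption 2 (Separate studies).** For each $i$, $P(y,z_i)$ is known for the same population. Nothing else is known.

Let $\mathcal P$ be the set of distributions of $(x,y,z)$ with these marginals. The panel is a *dilation* if $z$ is independent of $x$ under some $P\in\mathcal P$. Otherwise it is *informative*.

For binary health this extends Ziegler's definition. A *rule* $f$ maps $z$ to a probability of reporting "positive". Its Youden index is
$$J_P(f):=E_P[f(z)\mid x=1]-E_P[f(z)\mid x=0].$$
The vectors $P(z=\cdot\mid x=1)-P(z=\cdot\mid x=0)$, $P\in\mathcal P$, form a compact convex set. By separation, the panel is informative if and only if one rule has $J_P(f)>0$ for all $P\in\mathcal P$. Thus a panel is a dilation exactly when every binary test computed from it is a dilation in Ziegler's sense.

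An informative panel is *minimal* if all its proper subpanels are dilations. The object of interest is
$$h:=\text{the largest size of a minimal informative panel.}$$
It depends only on $P(x,y)$. A copy of the standard is informative, so $h\ge1$. Dilations can add up if and only if $h\ge2$.

### 2.1 Couplings

A *profile* $w\in\Omega:=\prod_xS_x$ lists one result of the standard for each health state. A *coupling* is a distribution $c$ on $\Omega$ with marginals $\mu_x$. With $e_y$ the unit vectors of $\mathbb R^m$, put
$$\nu_w:=\sum_x\pi_xe_{w_x}.$$
A coupling *generates* test $i$ if it splits into nonnegative parts $c=\sum_jc_j$, one for each result $j$ of the test, such that
$$\sum_wc_j(w)\,\nu_w=P(y=\cdot\,,z_i=j).\tag{1}$$

**Lemma 1.** *A panel is a dilation if and only if a single coupling generates all its tests.*

*Proof.* Given such a coupling, draw $w\sim c$. Given $w$, draw the tests independently, using for each the probabilities $c_j(w)/c(w)$ of its splitting. Draw $x\sim\pi$ independently of $(w,z)$ and set $y=w_x$. This distribution lies in $\mathcal P$.

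Conversely, let $z$ be independent of $x$ under $P\in\mathcal P$. Given $z$, draw each $w_x$ from $P(y=\cdot\mid x,z)$. The law of $w$ is a coupling, and $c_j(w):=\Pr(w,z_i=j)$ satisfies (1). ∎

Call a function on $\Omega$ *additive* if it has the form $\phi(w)=\sum_x\pi_x\psi_x(w_x)$. These functions form a space $\mathcal A$ of dimension $1+\sum_x(|S_x|-1)$, which contains all linear functions of $\nu_w$. The mean $E\phi$ of an additive function is the same under every coupling.

### 2.2 An upper bound

The *tally* of a profile is $\sum_xe_{w_x}$. It records how often each result occurs. Let $N$ be the number of distinct tallies in $\Omega$.

**Proposition 1 (Upper bound).** *Under Assumptions 1–2,*
$$h\le N-\sum_x(|S_x|-1)\le\binom{n+m-1}{n}-n(m-1).$$

*Proof.* Take a minimal informative panel of size $k$.

*Step 1: separation.* The arrays $(P(y=\cdot,z_i=j))_{i,j}$ generated by a common coupling form a polytope, and by Lemma 1 the data lie outside it. Hence there are linear functions $\ell_{ij}$ with
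$$\sum_{i,j}\ell_{ij}\big(P(y=\cdot,z_i=j)\big)>\max_c\sum_wc(w)\sum_i\max_j\ell_{ij}(\nu_w),$$
where $c$ ranges over couplings. Put
$$G_i(\nu):=\max_j\ell_{ij}(\nu)+\varepsilon\|\nu\|^2,\qquad b_i:=\sum_jP(z_i=j)\,G_i\big(P(y=\cdot\mid z_i=j)\big).$$
Each $G_i$ is strictly convex. For small $\varepsilon>0$,
$$\sum_ib_i>\max_c\sum_wc(w)\sum_iG_i(\nu_w).\tag{2}$$
By Jensen's inequality, a coupling that generates test $i$ satisfies $\sum_wc(w)G_i(\nu_w)\ge b_i$.

*Step 2: a vertex.* Maximize $\sum_i\lambda_ib_i-E\phi$ over probability vectors $\lambda\in\mathbb R^k$ and $\phi\in\mathcal A$, subject to
$$\phi(w)\ge\sum_i\lambda_iG_i(\nu_w)\qquad\text{for all }w\in\Omega.\tag{3}$$
By (2) and linear programming duality, the objective takes a positive value. It is bounded above and the feasible set contains no line, so the maximum is attained at a vertex $(\lambda,\phi)$.

No coupling generates all tests with $\lambda_i>0$, since that would give $\sum_i\lambda_ib_i\le E\phi$. Minimality therefore implies $\lambda_i>0$ for all $i$. So at least $k-1+\dim\mathcal A$ of the constraints (3) are tight.

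*Step 3: tight profiles have distinct tallies.* Suppose $w\ne w'$ are tight and have the same tally. Let $D:=\{x:w_x\ne w'_x\}$ and write $\phi(w)=\sum_x\pi_x\psi_x(w_x)$. After exchanging $w$ and $w'$ if necessary,
$$\sum_{x\in D}\big(\psi_x(w'_x)-\psi_x(w_x)\big)\le0.$$
For $x\in D$, let $w^x$ be $w$ with coordinate $x$ replaced by $w'_x$. Let $\theta$ be the probability vector on $D$ proportional to $1/\pi_x$. Equality of the tallies gives $\sum_x\theta_x\nu_{w^x}=\nu_w$, and the last display gives $\sum_x\theta_x\phi(w^x)\le\phi(w)$. Since $G:=\sum_i\lambda_iG_i$ is strictly convex and $\nu_{w^x}\neq\nu_w$,
$$G(\nu_w)<\sum_x\theta_xG(\nu_{w^x})\le\sum_x\theta_x\phi(w^x)\le\phi(w).$$
This contradicts tightness. Hence $k-1+\dim\mathcal A\le N$, which is the first inequality.

For the second, adding a result $y$ to a support $S_x$ creates a new tally, namely one with more $y$'s than was possible before. So the bound is largest under full support, where $N=\binom{n+m-1}{n}$. ∎

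**Corollary 1 (Binary standard).** *If $m=2$, every panel of dilations is a dilation.*

*Proof.* The bound equals $(n+1)-n=1$. ∎

### 2.3 Constructing minimal panels

Both lower bounds use one construction. Call the standard *strictly ordered* if states and results can be numbered so that $\mu_x(\{1,\dots,y\})$ is strictly decreasing in $x$ for each $y<m$. For such a standard, let $V\subseteq\Omega$ be the set of nondecreasing profiles, and let $\mathcal A_V$ be the additive functions restricted to $V$.

Some coupling has support exactly $V$. To see this, put a small mass on each profile in $V$. The remaining marginals are still nonnegative and ordered, so their quantile coupling is supported in $V$.

A *score* is a finite list of linear functions $\ell_j$ on $\mathbb R^m$. Its value at a profile is $g(w):=\max_j\ell_j(\nu_w)$, and its *cells* are the sets $\{w\in V:\ell_j(\nu_w)=g(w)\}$. The score is *rigid* if every function on $V$ that agrees on each cell with some linear function of $\nu_w$ belongs to $\mathcal A_V+\mathbb Rg$. This is a variant of the notion of a coarsest regular subdivision (see De Loera, Rambau and Santos, 2010).

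**Lemma 2.** *Let the standard be strictly ordered, and let $g_0,\dots,g_d$ with $d\ge1$ be rigid scores. Suppose that*

1. *any $d$ of them are linearly independent on $V$ modulo $\mathcal A_V$, and*
2. *some $\phi\in\mathcal A$ satisfies $\sum_ig_i\le\phi$ on $\Omega$, with equality on $V$.*

*Then there is a minimal informative panel of $d+1$ tests, in which test $i$ has one result for each cell of $g_i$.*

*Proof.* Let $c$ be a coupling with support $V$. For each $l\in\{0,\dots,d\}$, condition 1 provides $\delta^l\in\mathbb R^V$ orthogonal to $\mathcal A_V$ with $\langle\delta^l,g_i\rangle=1$ for all $i\ne l$. For small $\varepsilon>0$, $c^l:=c+\varepsilon\delta^l$ is a coupling.

For each $i$ fix some $l(i)\ne i$. Split $c^{l(i)}=\sum_jc_{ij}$ by dividing the mass of each profile equally among the cells of $g_i$ that contain it. Define the data of test $i$ by (1).

*The panel is informative.* Let $\ell_{ij}$ be the linear functions of $g_i$. If a coupling $c'$ generates test $i$, then
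$$\langle c',g_i\rangle\ge\sum_j\ell_{ij}\big(P(y=\cdot,z_i=j)\big)=\langle c^{l(i)},g_i\rangle=\langle c,g_i\rangle+\varepsilon .$$
If $c'$ generated all tests, summing and using condition 2 would give $E\phi\ge E\phi+(d+1)\varepsilon$.

*The panel is minimal.* It suffices to show that $c^l$ generates every test $i\ne l$. Let $D_j$ be the space of vectors $\eta$ supported on cell $j$ of $g_i$ with $\sum_w\eta(w)\nu_w=0$. The orthogonal complement of $\sum_jD_j$ consists of the functions that are linear in $\nu_w$ on each cell. By rigidity it lies in $\mathcal A_V+\mathbb Rg_i$.

The vector $\delta^l-\delta^{l(i)}$ is orthogonal to this last space, so it equals $\sum_j\eta_j$ with $\eta_j\in D_j$. As $\varepsilon\to0$, $c_{ij}$ stays bounded away from zero on cell $j$. So the parts $c_{ij}+\varepsilon\eta_j$ are nonnegative for small $\varepsilon$. They sum to $c^l$ and satisfy (1). ∎

### 2.4 Binary health

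Let $M:=S_0\cap S_1$ be the set of results that are possible in both health states.

**Proposition 2 (Exact panel size).** *Suppose Assumptions 1–2 hold and health is binary. Then*
$$h=(|S_0|-1)(|S_1|-1)-\binom{|M|}{2}+1 .$$
*Under full support, $h=\binom{m-1}{2}+1$. Whenever $h\ge2$, some minimal informative panel consists of $h$ binary tests.*

*Proof.* Two different profiles have the same tally only if they are $(a,b)$ and $(b,a)$ with $a,b\in M$. So $N=|S_0||S_1|-\binom{|M|}2$, and Proposition 1 gives $h\le d+1$ with $d:=N-|S_0|-|S_1|+1$. This is the stated number. If $d=0$ nothing remains to be shown, so let $d\ge1$.

Number the results by increasing likelihood ratio $\mu_1/\mu_0$. The differences $\mu_0(y)-\mu_1(y)$ are first positive, then possibly zero, and finally negative. Their proper partial sums are therefore positive, so the standard is strictly ordered. Also $|V|=N$. By Lemma 2, it suffices to find $d+1$ suitable scores with two cells each.

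*Case 1: $M\ne\emptyset$.* Give the results in $S_0\setminus M$ level $0$, the results in $M$ the levels $1,\dots,|M|$ in order, and those in $S_1\setminus M$ level $|M|+1$. Then $V$ consists of the *diagonal* profiles $(a,a)$ with $a\in M$, and the *edges* $(a,b)$ with $\operatorname{lev}(a)<\operatorname{lev}(b)$.

Call an edge *short* if its levels are consecutive, and *long* otherwise. The short edges form a spanning tree on the $m$ results. So there are $N-|M|-(m-1)=d$ long edges.

For a long edge $e=(a,b)$, define
$$g_e(w):=-\min\{\nu_w(a)/q,\ \nu_w(b)/p\}.$$
On $V$ this is $-1$ at $e$ and $0$ elsewhere. The first cell consists of $e$ and the profiles avoiding $a$. The second consists of $e$ and the profiles avoiding $b$.

To check rigidity, let $f$ be linear on both cells. After subtracting a linear function, $f=0$ on the first cell and $f(w)=\langle u,\nu_w\rangle$ on the second. Pick $y^*\in M$ with level strictly between those of $a$ and $b$. The profile $(y^*,y^*)$ lies in both cells, so $u(y^*)=0$. Every other $y\notin\{a,b\}$ forms an edge with $y^*$ that lies in both cells, so $u(y)=0$. Thus $f(w)=u(a)\nu_w(a)$ for all $w\ne e$, and $g_e$ is rigid.

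For the last score, put $v(y):=(q/p)^{\operatorname{lev}(y)}$ and
$$g_*(w):=-\min\Big\{\sum_{\operatorname{lev}(y)\text{ even}}v(y)\nu_w(y),\ \sum_{\operatorname{lev}(y)\text{ odd}}v(y)\nu_w(y)\Big\}.$$
A short edge $(a,b)$ has $qv(a)=pv(b)$, so it lies in both cells. If $f$ is linear on both cells, the difference $u$ of its two linear functions satisfies $qu(a)+pu(b)=0$ along a spanning tree. This determines $u$ up to scale, so $u$ is a multiple of the difference of the two linear functions of $g_*$. Subtracting that multiple of $g_*$ from $f$ leaves a linear function. So $g_*$ is rigid.

Now let
$$\Phi(y):=q\sum_{0\le j<\operatorname{lev}(y)}(q/p)^j,\qquad\phi(a,b):=\Phi(a)-\Phi(b).$$
Then $\phi=g_*$ on diagonal profiles and on short edges. On a long edge $e=(a,b)$ we have $\phi(e)<-qv(a)\le g_*(e)$. With $\lambda_e:=g_*(e)-\phi(e)>0$,
$$g_*+\sum_e\lambda_eg_e=\phi\quad\text{on }V.\tag{4}$$
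Off $V$, $\phi$ is positive and all scores are nonpositive. So the scores $g_*$ and $\lambda_eg_e$ satisfy condition 2.

An additive function vanishing on the diagonal has the form $\Psi(a)-\Psi(b)$. If it also vanishes on the short edges, it is zero. Hence the $g_e$ are independent modulo $\mathcal A_V$. Since every coefficient in (4) is nonzero, condition 1 follows.

*Case 2: $M=\emptyset$.* Here $V=\Omega$. Fix $(a_0,b_0)\in\Omega$. Take the $d$ scores $g_e$, defined as above, for $e=(a,b)$ with $a\ne a_0$ and $b\ne b_0$. Add
$$g_*(w):=\max\Big\{0,\ \nu_w(a_0)/q+\nu_w(b_0)/p-\sum_y\nu_w(y)\Big\}=\mathbf 1\{w=(a_0,b_0)\}.$$
These scores are rigid by Lemma 3(c) in the Appendix. Their sum is the additive function $\mathbf 1\{w_0=a_0\}+\mathbf 1\{w_1=b_0\}-1$. An additive function that vanishes whenever $w_0=a_0$ or $w_1=b_0$ is zero, so condition 1 follows as before. ∎

Prevalence and the size of the standard's error rates do not affect $h$. Only the pattern of possible results matters.

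Obradović and Ziegler (2026) additionally require of a dilation that some compatible distribution has a nonzero Youden index. The tests of Case 1 meet this requirement. Each takes both of its values at some $y\in M$, so its Youden index is not constant on $\mathcal P$.

**Corollary 2 (When dilations add up).** *With binary health, dilations can add up if and only if $m\ge3$ and each health state allows at least two results.*

*Proof.* If one support is a singleton, then $|M|\le1$ and $h=1$. Otherwise
$$(|S_0|-1)(|S_1|-1)\ge\max\{1,(|M|-1)^2\}\ge\binom{|M|}2,$$
with equality throughout only if $|S_0|=|S_1|=|M|=2$, that is, $m=2$. ∎

### 2.5 Informativeness of a panel of dilations

Health remains binary. The *guaranteed Youden index* of a panel is $\max_f\min_{P\in\mathcal P}J_P(f)$. It is zero for a dilation. The standard itself achieves
$$J_y:=\sum_y\big(\mu_1(y)-\mu_0(y)\big)^+$$
by reporting "positive" on $I:=\{y:\mu_1(y)>\mu_0(y)\}$. For $a\neq b$ define
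$$\kappa(a,b):=\big(\mu_0(a)+\mu_1(b)-1\big)^+,\qquad K:=\sum_{a\ne b}\kappa(a,b).$$

**Proposition 3 (Exact informativeness).** *Suppose Assumptions 1–2 hold and health is binary. Among panels in which every single test is a dilation, the largest guaranteed Youden index is $J_y-K$. It is attained by at most $m^2/4$ binary tests and a deterministic rule. If $K=0$, this rule equals $\mathbf 1\{y\in I\}$ almost surely under every $P\in\mathcal P$.*

*Proof.* For the upper bound, view $\kappa$ as a measure on $\Omega$ with no mass on the diagonal. By the Fréchet inequality, every coupling satisfies $c\ge\kappa$. Each test $i$ is generated by some coupling. Let $Q_i(j\mid w)$ be the share of its mass at $w$ that goes to result $j$, and set
$$P'(x,y,z):=\pi_x\sum_w\kappa(w)\mathbf 1\{w_x=y\}\prod_iQ_i(z_i\mid w).$$
Subtract the marginals of $P'$ from the tables $P(x,y)$ and $P(y,z_i)$. The remainders are nonnegative and share their $y$-marginal. Let $P''$ combine them with $x,z_1,\dots,z_k$ conditionally independent given $y$. Then $P'+P''\in\mathcal P$.

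For any rule, $P'$ contributes zero to the Youden index. The contribution of $P''$ is at most $\sum_y(\tilde\mu_1(y)-\tilde\mu_0(y))^+$, where $\tilde\mu_x$ is $\mu_x$ minus the $x$-marginal of $\kappa$. A maximal coupling $c^*$ of $\mu_0$ and $\mu_1$ has off-diagonal mass $J_y$. So $c^*-\kappa$ is a nonnegative measure with marginals $\tilde\mu_0,\tilde\mu_1$ and off-diagonal mass $J_y-K$. This bounds the sum by $J_y-K$.

For attainment, define a test $z_{ab}$ for each $a\notin I$ and $b\in I$ through the following auxiliary distribution. The test is positive whenever $y=b$. Among the infected it is otherwise negative. Among the healthy it is positive for a further share $\mu_1(b)-\mu_0(b)$, taken as far as possible from results other than $a$. The share that must be taken from $a$ is $\kappa(a,b)$.

This test is positive with probability $\mu_1(b)$ in both states, so it is a dilation. Its data satisfy
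$$P(z_{ab}=1\mid y=b)=1,\qquad P(y=a,z_{ab}=1)=q\,\kappa(a,b).$$
Use the rule $f:=\max_{b\in I}\min_{a\notin I}z_{ab}$. Under every $P\in\mathcal P$, $f=1$ whenever $y\in I$, and $P(y\notin I,f=1)\le qK$. So its sensitivity is at least $\mu_1(I)$, and its false-positive rate is at most $\mu_0(I)+K$. ∎

### 2.6 More health states

Diseases often have stages, with higher stages producing higher readings of the standard. In this case the upper bound is again exact.

**Proposition 4 (Ordered standards).** *Suppose Assumptions 1–2 hold and the standard is strictly ordered with full support. Then, for every prior,*
$$h=\binom{n+m-1}{n}-n(m-1).$$

The proof is in the Appendix. Table 2 lists some values.

**Table 2: Largest minimal informative panel**

| | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|
| $n=2$ | 1 | 2 | 4 | 7 |
| $n=3$ | 1 | 4 | 11 | 23 |
| $n=4$ | 1 | 7 | 23 | 54 |

## 3 Applications

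### 3.1 PCR tests with cycle thresholds

Ziegler (2020) suggests refining a positive PCR result by its cycle threshold. Suppose there are $\beta$ threshold bands and, as in his model, healthy people always test negative. Then $|S_0|=1$. By Corollary 2, tests that are dilations relative to this refined standard never add up, however large $\beta$ is.

### 3.2 Inconclusive results

Now let negative and inconclusive results both be possible in both health states. Then $|S_0|=|M|=2$ and $|S_1|=\beta+2$, so $h=\beta+1$. Each additional band now enlarges the largest minimal panel by one test.

In Table 1, $\beta=1$, $\mu_0=(0.5,0.5,0)$ and $\mu_1=(0.2,0.2,0.6)$. Hence $J_y=0.6$ and $K=0.2$, and no panel of dilations guarantees more than $0.4$. The rule "both tests positive" has specificity one and sensitivity at least $0.367$, so these two tests come close to the limit.

### 3.3 A graded standard

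If no result has probability above one half in either health state, then $K=0$. For instance, take the hypothetical four-grade standard
$$\mu_0=(0.49,0.49,0.01,0.01),\qquad\mu_1=(0.01,0.01,0.49,0.49).$$
Proposition 3 gives four binary tests, each a dilation. Together they have sensitivity and specificity $98\%$ under every correlation structure.

## 4 Discussion and Extension

### 4.1 What a study should report

Any recorded patient characteristic whose joint distribution with health and the standard is known can be treated as part of $y$. Collapsing $y$ to two values can discard useful information even if the discarded distinction is unrelated to health. In Table 1, collapsing leaves each test a dilation and leaves the standard's accuracy unchanged. By Corollary 1, it also turns the informative pair into a dilation.

### 4.2 Limits of the results

The panels of Lemma 2 arise from small perturbations and may be only slightly informative. Those of Proposition 3 are as informative as possible but need not be minimal. For $n\ge3$, the constructed tests need not be binary. For $n\geq3$ and standards that are not strictly ordered or lack full support, I prove only the upper bound.

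## Appendix: Minimal Panels for Ordered Standards

Let $B=\prod_xI_x$ be a finite product set, and let $r(w)=\prod_x\rho_x(w_x)$ with factors taking values in $\{0,1\}$. Call $B$ *active* if no factor vanishes identically on $B$ and the set $T$ of nonconstant factors has at least two elements. This holds exactly when $r$ is not additive on $B$.

On an active set, the *pieces* of $+r$ are $\{r=0\}$ and $\{\sum_{x\in T}\rho_x\ge|T|-1\}$. The pieces of $-r$ are $\{\rho_x=0\}\cup\{r=1\}$ for $x\in T$. An inactive set is its own single piece.

**Lemma 3.** *For either sign:*

*(a) each piece is the set on which $\pm r$ equals some additive minorant on $B$;*

*(b) points of $B$ that differ only in one given coordinate lie in a common piece;*

*(c) a function that is additive on each piece is an additive function plus a multiple of $r$.*

*Proof.* Only active sets need an argument. Part (a) follows from $r=\max\{0,\sum_{x\in T}\rho_x-|T|+1\}$ and $-r=\max_{x\in T}(-\rho_x)$.

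For (b), suppose first that one of the fixed coordinates has factor zero. Then use $\{r=0\}$ for $+r$, and that coordinate's piece for $-r$. Otherwise use the second piece for $+r$. For $-r$, use the varying coordinate's piece, or any piece if that coordinate is not in $T$.

For (c), note that if an additive function is constant on a product set, each of its components is constant there.

For $+r$, subtract an additive function so that $f=0$ on $\{r=0\}$. The additive function describing $f$ on the second piece vanishes, for each $x'\in T$, on the product set where $\rho_{x'}$ is the only zero factor. Choosing $x'\ne x$ shows that its component $x$ is constant on $\{\rho_x=1\}$. So $f$ is constant on $\{r=1\}$.

For $-r$, let $f=\phi_x$ on piece $x$. The difference $\phi_x-\phi_{x'}$ vanishes on the product sets $\{\rho_x=\rho_{x'}=0\}$ and $\{r=1\}$. It therefore equals $\lambda_{xx'}(\rho_x-\rho_{x'})$. Summing around triples shows that all $\lambda_{xx'}$ have a common value $\lambda$. Then $\phi:=\phi_x-\lambda\rho_x$ does not depend on $x$. Since $\rho_x=r$ on piece $x$, we get $f=\phi+\lambda r$. ∎

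*Proof of Proposition 4.* The case $m=2$ is Corollary 1, so let $m\ge3$. Number the states $1,\dots,n$ and put $d:=\binom{n+m-1}{n}-1-n(m-1)$. By Proposition 1 and Lemma 2, it suffices to construct $d+1$ suitable scores.

*Step 1: $d+1$ functions with one relation.* An *index* of length $s\ge0$ is a sequence $\alpha=((x_1,y_1),\dots,(x_s,y_s))$ with $1\le x_1<\dots<x_s\le n$ and $1\le y_1<\dots<y_s\le m-1$. Put
$$\chi_\alpha(w):=\prod_i\mathbf 1\{w_{x_i}>y_i\},\qquad w^\alpha_x:=1+\max\{y_i:x_i\le x\},$$
with $\max\emptyset=0$. The map $\alpha\mapsto w^\alpha$ is a bijection onto $V$, and $\chi_\alpha=\mathbf 1\{w\ge w^\alpha\}$ on $V$. So the $\chi_\alpha$ form a basis of $\mathbb R^V$. Those of length at most one span $\mathcal A_V$, and exactly $d$ have length at least two.

Call a nonempty $\alpha$ *extendable* if $x_s<n$ and $y_s<m-1$. Its *children* are the indices obtained by appending one pair. Define
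$$r_\alpha:=\chi_\alpha\sum_{x>x_s}\pi_x\mathbf 1\{w_x-y_s\text{ odd}\}$$
for extendable $\alpha$, and $r_\alpha:=\chi_\alpha$ otherwise. Also define
$$r_*:=\mathbf 1\{w_n=m\}\sum_{x<n}\pi_x\mathbf 1\{w_x\text{ odd}\}.$$
For $w_x>t\geq 0$,
$$\mathbf 1\{w_x-t\text{ odd}\}=1+\sum_{y=t+1}^{m-1}(-1)^{y-t}\mathbf 1\{w_x>y\}.$$
So on $V$, the expansion of $r_\alpha$ involves exactly $\alpha$ and its children. Modulo $\mathcal A_V$, the expansion of $r_*$ involves exactly the indices $((x,y),(n,m-1))$ with $x<n$ and $y<m-1$. Call these indices *special*. They have no children.

Let $\mathcal R$ consist of $r_*$, the $r_\alpha$ with $\alpha$ extendable of length one, and the $r_\alpha$ with $\alpha$ non-special of length at least two. Special indices correspond one-to-one to extendable indices of length one, so $|\mathcal R|=d+1$.

Each index $\gamma$ of length at least two occurs in exactly two members of $\mathcal R$: the function of its parent, and either $r_\gamma$ or, if $\gamma$ is special, $r_*$. Join these two members by an edge. Following parents and then a special index leads from any member to $r_*$. So the graph is connected with $d$ edges, and hence a tree.

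A linear relation among the members modulo $\mathcal A_V$ imposes one two-term equation per edge. Therefore there is exactly one relation up to scale, and all its coefficients are nonzero.

*Step 2: boxes.* For $1=t_0\le t_1\le\dots\le t_n=m$, the *box* $B_t$ is $\prod_x\{t_{x-1},\dots,t_x\}$. These are the cells of the classical staircase subdivision (De Loera, Rambau and Santos, 2010). Boxes lie in $V$, and every product subset of $V$ lies in a box. Three facts are needed.

First, any additive $\phi=\sum_x\pi_x\psi_x$ agrees on $B_t$ with a linear function $\langle u,\nu_w\rangle$. For $y<m$, let $x(y)$ be the state with $t_{x(y)-1}\le y<t_{x(y)}$, and choose
$$u(y+1)-u(y)=\psi_{x(y)}(y+1)-\psi_{x(y)}(y).$$
Then $\psi_x-u$ is constant on $\{t_{x-1},\dots,t_x\}$ for each $x$. Adding a constant to $u$ gives the claim.

Second, apply this to $\phi_0(w):=-\sum_x\pi_x\,x\,w_x$. The increments of $\psi_x-u$ are $x(y)-x$, so $\psi_x-u$ is minimized exactly on $\{t_{x-1},\dots,t_x\}$. Each box $B$ thus has a linear function $\ell_B$ with $\ell_B(\nu_w)\le\phi_0(w)$ on $\Omega$, with equality exactly on $B$.

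Third, a function $f$ that is additive on each box is additive on $V$. Consider the change in $f$ when $w_x$ rises from $y$ to $y+1$. The profiles at which this move stays in $V$ are connected by unit steps in the other coordinates. Each such step forms a square with the move, and this square lies in a box. So the change depends only on $(x,y)$. Since $V$ is connected by unit steps, $f$ is additive.

*Step 3: rigid scores for products.* For any number $n\geq2$ of states and any prior, consider the products

- (i) $r=\chi_\alpha$, with $\alpha$ of length at least two;
- (ii) $r=\chi_\alpha\mathbf 1\{w_n-y_s\text{ odd}\}$, with $\alpha$ extendable and $x_s=n-1$;
- (iii) $r=\mathbf 1\{w_1\text{ odd}\}\mathbf 1\{w_2=m\}$, with $n=2$.

In each case, any two active boxes are linked by a chain of boxes whose consecutive intersections are active. In (iii), the active boxes are those with $2\le t_1\le m-1$, and consecutive ones have an active intersection.

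In (i) and (ii), an active box has $t_x\ge w^\alpha_x$ for all $x<n$. Take the first $x$ with strict inequality and lower $t_x$ by one. The old and new boxes intersect in the old box with the top value of coordinate $x$ removed. Factor $x$ equals one at both $t_x$ and $t_x-1$, so the intersection is active, and so is the new box. Repeating this leads to the box with $t_x=w_x^\alpha$ for all $x<n$.

Now fix a sign. For each box $B$ and each piece of $\pm r$ on $B$, let $\ell$ be a linear function that agrees on $B$ with the minorant from Lemma 3(a). Let $g$ be the score formed by all the functions $L\ell_B+\ell$, for a constant $L$. For large $L$, each of them is at most $L\phi_0\pm r$ on $\Omega$, with equality on its piece. Hence every piece lies in a cell, and
$$g=L\phi_0\pm r\ \text{ on }V,\qquad g-L\phi_0\to-\infty\ \text{ on }\Omega\setminus V\text{ as }L\to\infty.\tag{5}$$

Let $f$ be linear on each cell. By Lemma 3(c), on each active box $B$ it is an additive function plus $\lambda_Br$. Boxes with an active intersection have the same $\lambda_B$, so all active boxes share one value $\lambda$. Then $f-\lambda r$ is additive on every box, and hence on $V$. So $g$ is rigid.

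*Step 4: rigid scores for all of $\mathcal R$.* Case (i) covers $r_\alpha$ for non-extendable $\alpha$. For extendable $\alpha$, merge the states in $X:=\{x:x>x_s\}$ into one state, adding their prior probabilities, and take the score of case (ii). For $r_*$, merge $X:=\{1,\dots,n-1\}$ and take the score of case (iii). Use the same linear functions as a score $g$ in the original model.

For $w\in V$ and $x\in X$, let $w^{[x]}\in V$ be obtained by setting all coordinates in $X$ equal to $w_x$. These are profiles of the merged model, and
$$\nu_w=\sum_{x\in X}\theta_x\nu_{w^{[x]}},\qquad\theta_x:=\pi_x\Big/\sum_{x'\in X}\pi_{x'}.$$
In the merged model they differ in only one coordinate. So they lie in one box and, by Lemma 3(b), in one cell. By convexity, $w$ lies in that cell too.

Thus every $f$ that is linear on the cells, including $g$, satisfies $f(w)=\sum_x\theta_xf(w^{[x]})$. This averaging maps additive functions to additive functions. It maps the product in (ii) or (iii) to a positive multiple of $r_\alpha$ or $r_*$. So rigidity passes from the merged model to the original one. After rescaling, for each $r\in\mathcal R$ and each sign, there is a rigid score equal to $\pm r$ modulo $\mathcal A_V$.

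*Step 5: conclusion.* Choose signs and positive scale factors according to the relation of Step 1. This gives $d+1$ rigid scores whose sum agrees on $V$ with an additive function $\phi$, and any $d$ of which are independent modulo $\mathcal A_V$.

The score for $\alpha=((n-1,1))$ involves no merging, so (5) applies to it. Increase its constant $L$, and add the corresponding multiple of $\phi_0$ to $\phi$. This preserves equality on $V$, and for large $L$ the sum of the scores lies below $\phi$ off $V$. Lemma 2 gives $h\ge d+1$. ∎

## References

De Loera, J. A., J. Rambau and F. Santos (2010): *Triangulations: Structures for Algorithms and Applications*, Springer.

de Oliveira, H., Y. Ishii and X. Lin (2026): "Robust Aggregation of Correlated Information," arXiv:2106.00088, version of September 2026.

He, K., F. Sandomirskiy and O. Tamuz (2021): "Private Private Information," arXiv:2112.14356.

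Obradović, F. (2024): "Measuring Diagnostic Test Performance Using Imperfect Reference Tests: A Partial Identification Approach," arXiv:2204.00180.

Obradović, F. and G. Ziegler (2026): "Knowing Less After a Diagnostic Test: Dilation in Clinical Decision-Making," arXiv:2611.20209.

Seidenfeld, T. and L. Wasserman (1993): "Dilation for Sets of Probabilities," *Annals of Statistics*, 21, 1139–1154.

Strack, P. and K. H. Yang (2024): "Privacy-Preserving Signals," *Econometrica*, 92, 1907–1938.

Ziegler, G. (2020): "Binary Classification Tests, Imperfect Standards, and Ambiguous Information," arXiv preprint, December 2020.
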